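# SHRINKAGE TO A SMOOTH MANIFOLD OF LARGE CODIMENSION: STEIN ESTIMATION THAT KEEPS THE LEAST SQUARES FIT

Claude

*Autonomous unpublished manuscript*

Key Words: minimax estimation, model selection, nonlinear regression, positive reach, Weyl's tube formula.

## ABSTRACT

Takemura and Kuriki (1998) justified James-Stein type shrinkage toward certain non-convex cones by shrinking the fitted value together with the residual. They noted that fixing the fitted value can confine the residual to a bounded region, and that this obstructs shrinkage toward a general smooth manifold. We overcome the obstruction when the codimension is large. Let $x\sim N_p(\mu,I_p)$, and let $\mathcal M$ be a closed $C^2$ manifold of positive reach, or a non-convex cone over a compact $C^2$ manifold, with $\dim\mathcal M=d$. If $p\ge 2d+13$, then $x$ is dominated under squared error loss by an estimator which has the same least squares fit on $\mathcal M$ as $x$ and never lengthens the residual. If $p\ge 3d+13$ and $\mathcal M$ has $d$-dimensional volume growth, such an estimator can also have risk at most $d+2$ at all points of $\mathcal M$ where the reach is large. After any data dependent choice among finitely many linear models, codimension three suffices to dominate $x$ by a correction orthogonal to the chosen model. For some curved manifolds it does not. The estimators are obtained through a minimax theorem and are not fully explicit.

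## 1. INTRODUCTION

Takemura and Kuriki (1998) extended the theory of shrinkage toward convex sets to a class of smooth non-convex cones. Their wider aim, motivated by smoothing and nonlinear regression, was to justify shrinkage toward a general manifold. In their Section 5 they explain why their method stops short of this. In this paper we give such a justification for manifolds of large codimension, with no condition on the signs of the curvatures.

Let $x\sim N_p(\mu,I_p)$ and $R(\mu,\hat\mu)=E_\mu\|\hat\mu-\mu\|^2$. An estimator is minimax if its risk never exceeds $p$. Let $\mathcal M\subset R^p$ be a model of dimension $d$ and codimension $m=p-d$, which need not contain $\mu$. Write
$$x=x_{\mathcal M}+e_{\mathcal M},$$
where the least squares fit $x_{\mathcal M}$ is the point of $\mathcal M$ nearest to $x$. We call $\hat\mu$ a *residual shrinkage estimator* if, for almost every $x$, the point $\hat\mu(x)$ has a unique nearest point in $\mathcal M$ and
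$$\hat\mu(x)_{\mathcal M}=x_{\mathcal M},\qquad \|\hat\mu(x)-x_{\mathcal M}\|\le\|e_{\mathcal M}\|.\tag{1.1}$$
Such an estimator moves the data toward the model and leaves the fitted parameters as they were.

If $\mathcal M$ is an affine subspace, $x$ can be dominated within this class exactly when $m\ge3$ (Stein (1956)). The estimator of James and Stein (1961), applied to the residual, has risk $d+2$ on $\mathcal M$. Convex targets were treated by Bock (1982) and by Kuriki and Takemura (2000). In all these cases the risk is evaluated by integrating by parts along normal rays, which run out to infinity.

For non-convex $\mathcal M$, the set of points with a given fit may be bounded. Takemura and Kuriki (1998) avoided this difficulty for cones by shrinking $x_{\mathcal M}$ as well. The difficulty is real: for a large class of cones, the unbiased estimator of risk cannot establish the minimaxity of any estimator satisfying (1.1) other than $x$ (Remark 2.1).

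Other work bears on the question without settling it. The multiple shrinkage estimators of George (1986) are exactly minimax, but they average over targets and change the fit. B. E. Hansen (2016) shrinks toward nonlinear restrictions and proves domination in a local asymptotic sense, in which the manifold is replaced by its tangent space. N. R. Hansen and Sokol (2014) show that Stein's identity for a non-convex projection contains in general an additional singular term. Perlman and Chaudhuri (2012) show that shrinkage toward a target chosen from the data can do harm.

We consider closed $C^2$ manifolds of positive reach and non-convex cones over compact $C^2$ manifolds (Assumption 2.1). Our main result, Theorem 4.1, is that for each of them some residual shrinkage estimator dominates $x$, provided that
$$p\ge 2d+13.$$
Theorem 4.2 shows that the improvement can be as large as for a linear model. If $p\ge3d+13$ and a volume growth condition holds, the risk can be made at most $d+2$ at the points of $\mathcal M$ with large reach, while it stays below $p$ everywhere.

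We also examine Stein's critical codimension. If an arbitrary rule selects one of finitely many linear models of codimension at least three, then $x$ is dominated by an estimator which differs from $x$ only in directions orthogonal to the selected model (Theorem 5.1). In contrast, there are smooth manifolds of codimension three and arbitrarily large reach for which no improvement preserves the fit (Theorem 5.2).

We do not claim that $2d+13$ and $3d+13$ are best possible. Our estimators may turn the residual within the normal space as well as shorten it, and the part which does so is shown to exist but is not given by a formula.

The proofs start from the duality between inadmissibility and inequalities for marginal densities, which goes back to Stein (1955) and Brown (1971). We establish the required inequality by the contact set method of Aleksandrov, Bakelman and Pucci (see Caffarelli and Cabré (1995)), applied on random subspaces. Since a marginal density decays, a negative power of it has points of strict convexity in every subspace. Since it is a normal mixture, these points cannot be too rare. Since the normal fibres of $\mathcal M$ are flat, each such point offers a reduction of the Bayes risk within a fibre.

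Section 2 contains the geometry of the projection and the duality. Section 3 proves the inequality for normal mixtures, and Section 4 derives the minimax estimators. Section 5 treats model selection and codimension three. Section 6 lists some remaining questions.

## 2. GEOMETRY OF THE PROJECTION AND A DUALITY

Let $\mathcal M\subset R^p$ be nonempty and closed. Almost every $x$ has a unique nearest point $x_{\mathcal M}$, which we call its projection point. Put
$$\ell(x)=1+\operatorname{dist}(x,\mathcal M),\qquad \langle x\rangle=(1+\|x\|^2)^{1/2}.$$
For $y\in\mathcal M$, let $\operatorname{reach}(y)$ be the distance from $y$ to the set of points with more than one nearest point. This is a 1-Lipschitz function of $y$.

**Assumption 2.1** *One of the following holds.*

(R) *$\mathcal M$ is a $d$-dimensional $C^2$ submanifold without boundary, closed as a subset of $R^p$, and $\inf_{y\in\mathcal M}\operatorname{reach}(y)>0$.*

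(C) *$\mathcal M=\{su\mid s\ge0,\ u\in\mathcal M_1\}$ is not convex, and $\mathcal M_1$ is a compact $(d-1)$-dimensional $C^2$ submanifold of $S^{p-1}$ without boundary.*

Every compact $C^2$ submanifold without boundary satisfies (R). In case (C), the reach is bounded below on $\mathcal M_1$ and $\operatorname{reach}(su)=s\operatorname{reach}(u)$. Fix $\rho\in(0,1]$ smaller than the infimum of the reach over $\mathcal M$ in case (R), and over $\mathcal M_1$ in case (C).

We use three standard facts. Here $T_y^\perp$ is the normal space at a smooth point $y$, and $H(y,e)$ is the second fundamental form with respect to $e\in T_y^\perp$, which is linear in $e$.

(a) For $y,\tilde y\in\mathcal M$, the function $\|z-\tilde y\|^2-\|z-y\|^2$ is affine in $z$. Hence the points having $y$ as a nearest point form a closed convex set. A convex combination of such points has $y$ as its only nearest point if this is true of one of the points with positive weight.

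(b) If $w\in T_y^\perp$ and $\|w\|<\operatorname{reach}(y)$, then $y$ is the projection point of $y+w$ (Federer (1959), Theorem 4.8).

(c) On the set of points $x=y+e$ whose projection point $y$ is smooth, $I_d+H(y,e)$ is nonnegative definite, and by Weyl (1939)
$$dx=|I_d+H(y,e)|\,dy\,de.\tag{2.1}$$

We now define a small displacement into the interior of a fibre. For $x$ with a smooth projection point $y$ and residual $e$, put
$$V(x)=T_y^\perp,\qquad W(x)=V(x)\cap e^\perp,\qquad b(x)=\begin{cases}y&\text{in case (R)},\\ y+y/\|y\|&\text{in case (C)}.\end{cases}$$
In case (C), the points projected to the vertex form the polar cone. If its interior is empty, it is a null set and we ignore it. Otherwise we fix the center $b_0$ of a closed unit ball contained in it, and for $x$ in the polar cone we put $V(x)=R^p$, $W(x)=\{x,b_0\}^\perp$ and $b(x)=b_0$. In every case
$$\dim W(x)\ge p-d-1.\tag{2.2}$$
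Let $K=1+\sup_x\|b(x)-x_{\mathcal M}\|$ and $B(x)=\{w\in V(x)\mid\|w\|\le\rho\}$. Define
$$S(x,\delta,w)=(1-\delta)x+\delta(b(x)+w),\qquad w\in B(x).$$
We write $\operatorname{Ave}_w$ for the uniform average over $B(x)$.

**Lemma 2.1** *Let Assumption 2.1 hold and let $0<\delta\le1/2$.*

(i) *The points $S(x,\delta,w)$, $w\in B(x)$, lie within $K\delta\ell(x)$ of $x$ and have a common projection point. Their residuals are $\tilde e+\delta w$, where $\tilde e$ does not depend on $w$ and is orthogonal to $W(x)$.*

(ii) *For every measurable $h\ge0$,*
$$\int\operatorname{Ave}_w h(S(x,\delta,w))\,dx\le2^p\int h(x)\,dx.$$

**Proof** The bound on the displacement follows from the definition of $K$.

In case (R), facts (a) and (b) show that the projection point is $y$ and the residual is $(1-\delta)e+\delta w$. For fixed $y$ and $w$, the map $e\mapsto(1-\delta)e+\delta w$ has Jacobian $(1-\delta)^m$. Moreover
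$$I_d+H(y,(1-\delta)e+\delta w)=(1-\delta)\{I_d+H(y,e)\}+\delta\{I_d+H(y,w)\},$$
and both matrices in braces are nonnegative definite. The determinant of the left hand side is therefore at least $(1-\delta)^d|I_d+H(y,e)|$. Now (2.1) gives (ii) with the constant $(1-\delta)^{-p}$.

In case (C), a point $z$ has the projection point $(z'u)u\ne0$ exactly when $u$ is the unique maximizer of $z'u$ over $\mathcal M_1$ and the maximum is positive. For fixed $u$ this property is preserved by convex combinations. If $y=su$, it holds for $x$, and by (b) it holds for $b(x)+w$. Hence the new projection point is $(s+\delta)u$ and the residual is $(1-\delta)e+\delta w$. Formula (2.1) reads
$$dx=|sI_{d-1}+H_1(u,e)|\,ds\,du\,de,$$
where $H_1$ is the restriction of $H$ to the tangent space of $\mathcal M_1$. The matrix here is linear in $(s,e)$ and nonnegative definite at $(s+1,w)$, so the preceding argument applies.

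Finally, on the polar cone $S$ is an affine map into the polar cone with Jacobian $(1-\delta)^p$, and $\tilde e=(1-\delta)x+\delta b_0$. Q.E.D.

Let $\varphi$ be the density of $N_p(0,I_p)$ and $\varphi_\mu(x)=\varphi(x-\mu)$. The reduction of risk achieved by $x+g(x)$ is
$$\gamma(\mu,g)=p-R(\mu,x+g)=\int\{2g'\nabla\varphi_\mu-\|g\|^2\varphi_\mu\}\,dx.\tag{2.3}$$
It is concave in $g$, and the formula requires no smoothness of $g$. By a *mixture* we mean a finite sum $f=\sum_i\pi_i\varphi_{\mu_i}$ with $\pi_i>0$.

Let $D(x)$ be a closed convex subset of the unit ball which contains $0$ and depends measurably on $x$. For a mixture $f$ define
$$\mathcal E_f(x)=\max_{g\in D(x)}\{2g'\nabla f(x)-\|g\|^2f(x)\}\ge0.$$

**Lemma 2.2** *Let $\omega\ge0$ be bounded and measurable. Suppose that $\int\mathcal E_f\,dx\ge\int\omega f\,dx$ for every mixture $f$. Then there is a measurable $g$ with $g(x)\in D(x)$ almost everywhere and*
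$$\gamma(\mu,g)\ge E_\mu\omega(x)\quad\text{for all }\mu.$$

**Proof** The measurable selections of $D$ form a closed bounded convex set $\mathcal G$ in $L^2(\varphi)$, and $\mathcal G$ is thus weakly compact. For a finitely supported probability measure $\pi$ put
$$\Psi(g,\pi)=\int\{\gamma(\mu,g)-E_\mu\omega\}\,\pi(d\mu).$$
This is affine in $\pi$. In $g$ it is concave, and it is norm continuous on $\mathcal G$ by dominated convergence. Hence it is weakly upper semicontinuous. The minimax theorem of Fan (1953) gives $\max_g\inf_\pi\Psi=\inf_\pi\max_g\Psi$. With $f=\pi*\varphi$, pointwise maximization in (2.3) gives $\max_g\Psi=\int(\mathcal E_f-\omega f)\,dx\ge0$. Q.E.D.

In Sections 3 and 4 we take
$$D(x)=\{g\mid \|g\|\le1,\ \ x_{\mathcal M}\text{ is a nearest point of }x+g,\ \ \|e_{\mathcal M}+g\|\le\|e_{\mathcal M}\|\}.\tag{2.4}$$
By (a) this set is closed and convex. If $g$ is a selection of $D$, then $x+g/2$ satisfies (1.1).

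**Remark 2.1** Consider a cone in (C) whose polar cone is $\{0\}$. The function $s_1(x)=\|x_{\mathcal M}\|=\max_{u\in\mathcal M_1}x'u$ is Lipschitz and has bounded sublevel sets. Its gradient $x_{\mathcal M}/\|x_{\mathcal M}\|$ is tangent to $\mathcal M$. Suppose that $x+g$ satisfies (1.1) and that $g$ is weakly differentiable. Then $g'\nabla s_1=0$, and so for every $t>0$
$$\int(t-s_1)_+(2\operatorname{div}g+\|g\|^2)\,dx=\int(t-s_1)_+\|g\|^2\,dx.$$
Hence the unbiased estimator $2\operatorname{div}g+\|g\|^2$ of the risk difference is nonpositive only if $g=0$ almost everywhere.

## 3. AN INEQUALITY FOR NORMAL MIXTURES

In this section we bound a mixture $f$ pointwise by a weighted integral of $\mathcal E_f$. Let Assumption 2.1 hold, let $p\ge2d+13$, and put
$$\epsilon=\tfrac16,\qquad\beta=p-2d-10-3\epsilon\ge\tfrac52.$$
The letters $c$ and $C$ denote positive constants depending only on $p,d,\rho,K$.

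**Lemma 3.1** *Every mixture satisfies $\nabla^2\log f\ge-I_p$. For $k\ge1$ and $0<\eta\le1$,*
$$\|\nabla^kf\|\le C_{k,\eta}\,f^{1-\eta}(f*\varphi)^\eta.$$

**Proof** The function $f(x)e^{\|x\|^2/2}$ is a positive combination of exponentials of linear functions, and hence is log-convex. For the second assertion use $\|\nabla^k\varphi(z)\|\le C_k\langle z\rangle^k\varphi(z)$, Hölder's inequality, and $\langle z\rangle^{k/\eta}\varphi(z)\le C_{k,\eta}(\varphi*\varphi)(z)$. Q.E.D.

In the next two lemmas $f$ is a mixture such that
$$f(0)=1,\qquad f(x)\le2^\beta\langle x\rangle^\beta\quad\text{for all }x.\tag{3.1}$$
Put $U=f^{-2/\epsilon}$, and measure its convexity in the directions of $W(x)$ by
$$\Lambda(x)=\min\Big\{1,\ \max_{v\in W(x),\,\|v\|=1}\frac{v'\nabla^2U(x)v}{U(x)}\Big\}.$$
Let
$$G=\Big\{x\ \Big|\ U(x)\le12\langle x\rangle^2,\ \ \Lambda(x)\ge\frac1{12\langle x\rangle^2}\Big\}.$$
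On $G$ we have $f\ge c\langle x\rangle^{-\epsilon}$. We first show that $G$ is not too small.

**Lemma 3.2**
$$\int_Gf\,\Lambda^2\,\langle x\rangle^{2d+6+\epsilon-p}\,dx\ge c.$$

**Proof** Put $n=d+2$. Fix an $n$-dimensional linear subspace $A$ at almost every point of which $W(x)$ is defined. Almost every $A$ has this property. In this proof, gradients and Hessians are taken within $A$.

Since $U$ grows faster than any quadratic, $U(x)/\langle x\rangle^2$ attains its minimum $\lambda$ over $A$ at some $x_0$. We have $0<\lambda\le1$ because $U(0)=1$. Put $L=\langle x_0\rangle$ and
$$\Phi(x)=U(x)-\lambda\langle x\rangle^2+\frac\lambda2\|x-x_0\|^2,\qquad x\in A.$$
Then $\Phi(x)\ge\lambda\|x-x_0\|^2/2$ and $\Phi(x_0)=0$. For every $\xi\in A$ with $\|\xi\|\le\lambda L/4$, the function $\Phi(x)-\xi'(x-x_0)$ attains a nonpositive minimum. Let $\Gamma$ be the compact set of all the minimizers, as $\xi$ varies.

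At $x\in\Gamma$ we have $\|x-x_0\|\le L/2$, $\Phi\le\lambda L^2/8$, $\nabla\Phi=\xi$ and $\nabla^2\Phi=\nabla^2U-\lambda I_n\ge0$. It follows that
$$\frac L2\le\langle x\rangle\le\frac{3L}2,\qquad\frac{\lambda L^2}4\le U\le3\lambda L^2,\qquad\|\nabla U\|\le4\lambda L.$$
By Lemma 3.1,
$$\frac{\nabla^2U}U=\nabla^2\log U+\frac{\nabla U\,\nabla U'}{U^2}\le\Big(\frac2\epsilon+256\Big)I_n\quad\text{on }\Gamma.$$

By (2.2), $A\cap W(x)$ contains a unit vector $v$. For this vector $1/(3L^2)\le v'\nabla^2Uv/U\le C$. Hence almost every point of $\Gamma$ belongs to $G$, and $v'\nabla^2Uv\le CU\Lambda$ there. The smallest eigenvalue of $\nabla^2\Phi$ is thus at most $CU\Lambda$, and the others are at most $CU$. Since $\nabla\Phi(\Gamma)$ contains the ball of radius $\lambda L/4$ in $A$, the area formula gives
$$c(\lambda L)^n\le\int_\Gamma\det\nabla^2\Phi\le C(\lambda L^2)^n\int_\Gamma\Lambda.$$
Therefore $\int_\Gamma\Lambda\ge cL^{-n}$.

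This bound survives, with a smaller $c$, if we remove a small fixed ball $\{\|x\|<r_0\}$. Indeed, if $L\ge4$ then $\Gamma$ misses the unit ball, and if $L<4$ we use $\Lambda\le1$. On $\Gamma$ we also have $f\ge cL^{-\epsilon}$ and $\Lambda\ge cL^{-2}$. Hence
$$\int_{A\cap G\cap\{\|x\|\ge r_0\}}f\,\Lambda^2\,\langle x\rangle^{n+2+\epsilon}\ge c.$$
For $h\ge0$, the average of $\int_Ah$ over uniformly distributed $A$ is a constant multiple of $\int h(x)\|x\|^{n-p}\,dx$. Averaging the last display proves the lemma. Q.E.D.

Next we show that each point of $G$ yields a reduction of the Bayes risk nearby.

**Lemma 3.3** *There is a constant $c_1\in(0,1/2]$ with the following property. If $x\in G$ and*
$$0<\delta\le\delta_0(x):=\frac{c_1\langle x\rangle^{-2-\epsilon}}{K\ell(x)},$$
*then*
$$f(x)\Lambda(x)^2\le C\delta^{-2}\operatorname{Ave}_w\mathcal E_f(S(x,\delta,w)).$$

**Proof** Choose $\eta$ with $(\beta+1)\eta=\epsilon/3$. By (3.1) and Lemma 3.1,
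$$\|\nabla^kf(z)\|\le Cf(z)^{1-\eta}\langle z\rangle^{\beta\eta},\qquad k=1,2,3.$$
In particular $\|\nabla(f^\eta)(z)\|\le C\langle z\rangle^{\beta\eta}$, whereas $f(x)^\eta\ge c\langle x\rangle^{-\eta}$. So on a ball of radius $c\langle x\rangle^{-\epsilon}$ around $x$, the functions $f$ and $U$ stay within constant factors of their values at $x$. On this ball $\|\nabla^kf\|/f\le C\langle x\rangle^{\epsilon/3}$ for $k\le3$, and consequently $\|\nabla^3U\|\le C\langle x\rangle^\epsilon U(x)$.

Write $\Lambda=\Lambda(x)$, and let $v\in W(x)$ attain the maximum in its definition. Since $\Lambda\ge1/(12\langle x\rangle^2)$, we can choose $c_1$ so that
$$v'\nabla^2U(z)v\ge\tfrac12\Lambda U(x)\qquad\text{whenever }\|z-x\|\le c_1\langle x\rangle^{-2-\epsilon}.$$
By Lemma 2.1(i), all the points $S(x,\delta,w)$ lie in this ball.

Take $w\in V(x)$ with $\|w\|\le\rho/4$, and put $x_\pm=S(x,\delta,w\pm\rho v/2)$. Then $x_+-x_-=\delta\rho v$, so that
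$$v'\nabla U(x_+)-v'\nabla U(x_-)\ge\tfrac12\delta\rho\Lambda U(x).$$
Recall that $\nabla\log f=-(\epsilon/2)\nabla U/U$. For at least one of the two signs we therefore have
$$\mp v'\nabla\log f(x_\pm)\ge c_2\delta\Lambda,\tag{3.2}$$
where we may take $c_2\le\rho/4$. For that sign put $g=\mp c_2\delta\Lambda v$.

We check that $g\in D(x_\pm)$. Clearly $\|g\|\le\delta\rho/4\le1$. The point
$$x_\pm+g=S\big(x,\delta,w\pm(\rho/2-c_2\Lambda)v\big)$$
has the same projection point as $x_\pm$, by Lemma 2.1(i). The residual of $x_\pm$ has $v$-component $\delta(w'v\pm\rho/2)$, which has sign $\pm$ and modulus at least $\delta\rho/4$. Adding $g$ moves this component toward zero by at most $\delta\rho/4$ and changes no other component. Thus the residual becomes shorter.

By (3.2) it follows that
$$\mathcal E_f(x_+)+\mathcal E_f(x_-)\ge\|g\|^2f(x_\pm)\ge c\,\delta^2\Lambda^2f(x).$$
We average over $\|w\|\le\rho/4$. The vectors $w\pm\rho v/2$ range over two balls inside $B(x)$, each of relative volume at least $4^{-p}$. This gives the lemma. Q.E.D.

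**Theorem 3.1** *Let Assumption 2.1 hold and let $p\ge2d+13$. For every mixture $f$ and every $z\in R^p$,*
$$f(z)\le C\int\mathcal E_f(x)\,\ell(x)^2\,\langle x-z\rangle^{-\beta}\,dx,\qquad\beta=p-2d-\tfrac{21}2.\tag{3.3}$$

**Proof** Suppose first that $z=0$ and that (3.1) holds. Divide $G$ into the sets
$$G_j=\{x\in G\mid2^{-j}\le\delta_0(x)<2^{1-j}\},\qquad j\ge1,$$
and on $G_j$ apply Lemma 3.3 with $\delta=2^{-j}$. The map $S$ then moves each point by less than one, so it changes $\langle x\rangle$, $\ell(x)$ and $\delta_0(x)$ by bounded factors. In particular, a given point can be reached from only a bounded number of the sets $G_j$. Lemma 3.2 and Lemma 2.1(ii) now give
$$c\le\int_Gf\Lambda^2\langle x\rangle^{2d+6+\epsilon-p}\,dx\le C\int\mathcal E_f\,\delta_0^{-2}\langle x\rangle^{2d+6+\epsilon-p}\,dx\le C\int\mathcal E_f\,\ell^2\langle x\rangle^{-\beta}\,dx.$$

In general, let $z^*$ maximize $f(x)\langle x-z\rangle^{-\beta}$. Since $\langle a+b\rangle\le2\langle a\rangle\langle b\rangle$, we have $f(x)\le2^\beta f(z^*)\langle x-z^*\rangle^\beta$. Both sides of (3.3) are homogeneous of degree one in $f$. Also (2.2) and Lemma 2.1, which are all that we have used about $\mathcal M$, are unaffected by a change of origin. Hence the case already treated gives (3.3) at $z^*$. Finally,
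$$f(z)\le f(z^*)\langle z^*-z\rangle^{-\beta},\qquad\langle x-z^*\rangle^{-\beta}\langle z^*-z\rangle^{-\beta}\le2^\beta\langle x-z\rangle^{-\beta},$$
which gives (3.3) at $z$. Q.E.D.

## 4. MINIMAX SHRINKAGE TO A SMOOTH MANIFOLD

Our main result follows by combining Theorem 3.1 with the duality of Section 2.

**Theorem 4.1** *Let $\mathcal M$ satisfy Assumption 2.1 and let $p\ge2d+13$. Then there is a residual shrinkage estimator $\hat\mu$ such that $R(\mu,\hat\mu)<p$ for all $\mu\in R^p$.*

**Proof** We have $\ell(x)\le2\ell(z)\langle x-z\rangle$ and $\beta\ge2$. So (3.3) gives $f(z)\le C\ell(z)^2\int\mathcal E_f\,dx$. Multiply by $\ell(z)^{-2}\langle z\rangle^{-p-1}$ and integrate over $z$. We obtain the hypothesis of Lemma 2.2 with the positive function $\omega(z)=c\,\ell(z)^{-2}\langle z\rangle^{-p-1}$. Let $g$ be given by that lemma. Then $\hat\mu=x+g/2$ satisfies (1.1), and by concavity $\gamma(\mu,g/2)\ge E_\mu\omega/2>0$. Q.E.D.

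To obtain a large improvement all along $\mathcal M$, we need to prevent $\mathcal M$ from filling the space on a large scale.

**Assumption 4.1** *There is a constant $K_1$ such that, for all $x\in R^p$ and $0<s\le r$,*
$$\operatorname{vol}\{z\mid\|z-x\|\le r,\ \operatorname{dist}(z,\mathcal M)\le s\}\le K_1r^ds^m.$$

This holds whenever $\mathcal M$ is covered by finitely many Lipschitz graphs over $d$-dimensional subspaces. In particular it holds for compact manifolds and for all the cones in (C). In the rest of this section, constants may depend on $K_1$.

**Lemma 4.1** *Let Assumptions 2.1 and 4.1 hold and let $p\ge3d+13$. Then there are a selection $g_0$ of $D$ and a constant $c_0>0$ such that*
$$\gamma(\mu,g_0)\ge c_0E_\mu\,\ell(x)^{1/2-m}\quad\text{for all }\mu.$$

**Proof** By Theorem 3.1, Fubini's theorem and Lemma 2.2, it suffices to show that
$$\int\ell(z)^{1/2-m}\langle x-z\rangle^{-\beta}\,dz\le C\ell(x)^{-2}.\tag{4.1}$$
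Here $d+5/2\le\beta<p$. On the ball $\|z-x\|\le\ell(x)/2$ we have $\ell(z)\ge\ell(x)/2$. This ball therefore contributes at most $C\ell(x)^{d+1/2-\beta}\le C\ell(x)^{-2}$.

Let $r\ge\ell(x)/2$. On the ball $\|z-x\|\le r$ we have $1\le\ell(z)\le3r$. Splitting this ball according to the dyadic size of $\ell(z)$ and using Assumption 4.1, we get
$$\int_{\|z-x\|\le r}\ell(z)^{1/2-m}\,dz\le Cr^d\sum_{1\le2^i\le6r}2^{i/2}\le Cr^{d+1/2}.$$
So the shell $r/2\le\|z-x\|\le r$ contributes at most $Cr^{-2}$ to (4.1). Summing over $r=2^j\ell(x)$, $j\ge0$, proves (4.1). Q.E.D.

**Theorem 4.2** *Let Assumptions 2.1 and 4.1 hold and let $p\ge3d+13$. There are a number $\rho_0$, depending only on $p,d,\rho,K,K_1$, and a residual shrinkage estimator $\hat\mu$ such that*

(i) *$R(\mu,\hat\mu)<p$ for all $\mu\in R^p$, and $\sup_{\mu\in\mathcal M}R(\mu,\hat\mu)<p$;*

(ii) *$R(\mu,\hat\mu)\le d+2$ for all $\mu\in\mathcal M$ with $\operatorname{reach}(\mu)\ge\rho_0$.*

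**Proof** We apply James-Stein shrinkage in a tube around $\mathcal M$ and use $g_0$ to pay for its truncation. Write $s=\|e_{\mathcal M}\|$. For $a,t>0$ put
$$\psi_0(s)=\min\Big\{1,\ \frac{m-2}{s^2\{1+(s/a)^{m-2}\}}\Big\},\qquad\psi(s)=\psi_0(s)\,(1-s/t)_+.$$
Let $\Omega=\{x\mid\operatorname{reach}(x_{\mathcal M})>2t,\ s<t\}$. Define $g_1=-\psi(s)e_{\mathcal M}$ on $\Omega$, and $g_1=0$ elsewhere.

By (b), $\Omega$ is a union of entire normal balls of radius $t$. Integrating (2.3) by parts in $s$, with the help of (2.1), gives
$$\gamma(\mu,g_1)=E_\mu\Big[1_\Omega\Big\{2m\psi+2s\frac{d\psi}{ds}-s^2\psi^2+2\psi s\frac\partial{\partial s}\log|I_d+H|\Big\}\Big].$$
By (b) and (c), the eigenvalues of $H=H(x_{\mathcal M},e_{\mathcal M})$ have modulus at most $s/(2t)\le1/2$ on $\Omega$. The last term in braces is therefore at least $-2d\psi s/t$. Put
$$Q(s)=2m\psi_0+2s\frac{d\psi_0}{ds}-s^2\psi_0^2.$$
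Direct calculation shows that $Q=2m-s^2$ where $\psi_0=1$, and $Q=s^2\psi_0^2$ elsewhere. Thus $Q$ is positive and bounded. Also $\psi_0\le C_a\ell^{-m}$, and $s/t\le(\ell/t)^{1/2}$ on $\Omega$. Consequently
$$\gamma(\mu,g_1)\ge E_\mu[1_\Omega(1-s/t)Q(s)]-C_at^{-1/2}E_\mu\ell^{1/2-m}.$$

For $0<\eta<1$ define
$$\hat\mu=x+(1-\eta)g_1+\frac\eta2g_0.\tag{4.2}$$
This is a convex combination of $x+g_1$, $x+g_0$ and $x$, with positive weight on $x$. By (a) it satisfies (1.1). If $t$ is so large that $C_at^{-1/2}\le\eta c_0/4$, then concavity and Lemma 4.1 give
$$p-R(\mu,\hat\mu)\ge(1-\eta)E_\mu[1_\Omega(1-s/t)Q(s)]+\frac{\eta c_0}4E_\mu\ell^{1/2-m}.\tag{4.3}$$
This proves (i), because $\ell(x)\le1+\|x-\mu\|$ when $\mu\in\mathcal M$.

Now let $\mu\in\mathcal M$ with $\operatorname{reach}(\mu)\ge3t$. Write $x=\mu+z$, and let $z_\perp$ be the component of $z$ in $T_\mu^\perp$. Suppose that $\|z\|<t/2$. Then $\|x_{\mathcal M}-\mu\|<t$, so $x\in\Omega$. Moreover
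$$\big|\,s-\|z_\perp\|\,\big|\le\frac{\|z\|^2}{4t}.$$
The lower bound on $s$ holds because, by (b), the open ball of radius $2t$ centered at $\mu+2tz_\perp/\|z_\perp\|$ misses $\mathcal M$. The upper bound follows by moving from $\mu$ along a geodesic with initial velocity $z-z_\perp$, whose curvature is at most $1/(2t)$.

Hence, as $t\to\infty$, the first expectation in (4.3) converges to $EQ(\chi_m)$, uniformly over such $\mu$. Here $\chi_m^2$ is chi-square with $m$ degrees of freedom. As $a\to\infty$, $EQ(\chi_m)$ tends to the reduction of risk at the origin achieved by the positive part James-Stein estimator in $R^m$. That reduction is strictly greater than $m-2$. We choose first $a$ large, then $\eta$ small, then $t$ large, so that the right hand side of (4.3) is at least $m-2$. This proves (ii) with $\rho_0=3t$. Q.E.D.

**Remark 4.1** The estimator (4.2) differs from the explicit James-Stein type estimator $x+(1-\eta)g_1$ by at most $\eta/2$ at every sample point. We may take $\eta$ as small as we please, at the price of a larger $\rho_0$.

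**Remark 4.2** Let $p\ge3d+13$. For a cone in (C), conclusion (ii) holds at all $\mu\in\mathcal M$ outside a bounded set. For a compact $C^2$ manifold without boundary, consider $x\sim N_p(\mu,\sigma^2I_p)$ with $\sigma$ known. The constants $\rho,K,K_1$ for $\sigma^{-1}\mathcal M$ can be taken independent of $\sigma\le1$. Hence, for all sufficiently small $\sigma$, there is a residual shrinkage estimator whose risk is below $p\sigma^2$ everywhere and at most $(d+2)\sigma^2$ on the whole of $\mathcal M$.

## 5. MODEL SELECTION AND CODIMENSION THREE

We now require only that the correction be orthogonal to a subspace $T(x)$ chosen from the data. We do not require that it shorten the residual. The subspace may be a selected linear model, or the tangent space at a fitted point. Let $P(x)$ be the orthogonal projection onto $T(x)^\perp$. Constants in this section may depend on the family of subspaces.

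**Theorem 5.1** *Let $T(x)$ be a linear subspace of $R^p$ depending measurably on $x$. Suppose that one of the following holds.*

(i) *$T(x)$ takes finitely many values, each of codimension at least three.*

(ii) *All the $T(x)$ lie in a closed cone which meets some linear subspace $A$ of dimension $j\ge(p+3)/2$ only at the origin.*

*Then there is an estimator with $\hat\mu(x)-x\perp T(x)$ and $R(\mu,\hat\mu)<p$ for all $\mu$.*

**Proof** In case (i), let $T_1,\dots,T_J$ be the possible values, put $j=3$, and choose a three-dimensional subspace $A$ with $A\cap T_i=\{0\}$ for all $i$. In both cases compactness gives
$$\|P(x)a\|\ge c\|a\|\qquad\text{for all }a\in A\text{ and all }x.\tag{5.1}$$

Let $D(x)$ be the unit ball of $T(x)^\perp$. We shall prove that $\int\mathcal E_f\,dx\ge c\max f$ for every mixture. The theorem then follows from Lemma 2.2 with $\omega=c\varphi$. We may assume that $\max f=1$. Lemma 3.1 with $\eta=1$ gives $\|\nabla^kf\|\le C_k$. Taking $g$ to be a small constant multiple of $P\nabla f$, we get $\mathcal E_f\ge c\|P\nabla f\|^2$.

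For $a\in A$ put $F(a)=\max_{z\in A^\perp}f(a+z)$, and let $x_a\in a+A^\perp$ be a maximizer. The function $F$ has a bounded Lipschitz constant, has maximum one, and decays rapidly. Wherever it is differentiable, $\nabla f(x_a)=\nabla F(a)\in A$. Fix such a point and write $t=\|\nabla F(a)\|\le C$. We claim that
$$\int_{A^\perp}\|P\nabla f\|^2(a+z)\,dz\ge c\,t^q,\tag{5.2}$$
where $q=5/2$ in case (i) and $q=2+p-j$ in case (ii).

In case (ii), the bound on $\nabla^2f$ and (5.1) give $\|P\nabla f\|\ge ct$ on a ball around $x_a$ whose radius is a small constant times $t$. This proves (5.2).

In case (i), by (5.1) there are unit vectors $v_i\perp T_i$ with $v_i'\nabla f(x_a)\ge ct$. Put $k=2p$. Let $Q_i$ be the Taylor polynomial of degree $k-1$, at $x_a$, of the restriction of $v_i'\nabla f$ to $a+A^\perp$. We use the following fact (see Carbery and Wright (2001)). For a polynomial $Q$ of degree less than $k$ on a ball, and for $\theta>0$, we have $|Q|\ge c\sup|Q|$ outside a subset of relative volume $\theta$, where $c>0$ depends only on $k$, $\theta$ and the dimension.

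Apply this with $\theta=1/(2J)$ to the ball of radius $c_3t^{1/k}$ around $x_a$ in $a+A^\perp$. On at least half of this ball, $|Q_i|\ge ct$ for all $i$ simultaneously. The Taylor remainders are at most $Cc_3^kt$, and so they can be absorbed if $c_3$ is small. Thus $\|P\nabla f\|\ge ct$ on half of the ball, whichever subspace is selected. The ball has volume at least $ct^{1/2}$, which proves (5.2).

In both cases $q<j$. Integrate (5.2) over $A$ and apply the Sobolev inequality in dimension $j$:
$$\int\mathcal E_f\,dx\ge c\int_A\|\nabla F\|^q\ge c\Big(\int_AF^{jq/(j-q)}\Big)^{(j-q)/j}\ge c.$$
The last step holds because $F\ge1/2$ on a ball of fixed radius. Q.E.D.

**Remark 5.1** Part (i) covers best subset selection, stepwise selection and every other measurable rule. For example, suppose that after seeing $x$ an opponent names three coordinates and forbids any change in the others. If the opponent's rule is known, $x$ can still be dominated. The number three cannot be lowered, as a constant rule shows.

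**Remark 5.2** Part (ii) applies to singular models. Let $\mathcal M$ be a semialgebraic set of dimension $d$, such as a set of tensors of bounded rank, and fix a finite semialgebraic stratification. The tangent spaces of the strata lie in a closed semialgebraic cone of dimension at most $2d$. A generic subspace of dimension $p-2d$ meets this cone only at the origin. So if $p\ge4d+3$, then $x$ can be dominated by a correction normal to the stratum at the fitted point, for any measurable method of fitting.

For curved manifolds the conclusion of Theorem 5.1(i) can fail, however small the curvature is.

**Theorem 5.2** *Let $d\ge1$, $p=d+3$ and $r>0$. There is a (disconnected) $C^\infty$ manifold satisfying (R), with reach at least $r$, for which every minimax estimator with $\hat\mu(x)-x\in T^\perp_{x_{\mathcal M}}$ equals $x$ almost everywhere.*

**Proof** First let $d=1$ and $p=4$. By an oval we mean a smooth convex plane curve made of two sides parallel to an axis and two caps of a fixed shape, with curvature at most $1/r$. Whatever its length, an oval has reach at least $r$ and lies within a bounded distance of its axis segment.

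For each $k\ge k_0$ take a maximal $C_12^{-k}$-separated subset of $S^3$. For each $\theta$ in it, place an oval with the axis segment $\{s\theta\mid2^k\le s\le1.5\cdot2^k\}$. If $C_1$ and $k_0$ are large, the ovals are more than $2r$ apart. Their union $\mathcal M$ then has reach at least $r$. Let $P(x)$ be the projection onto $T^\perp_{x_{\mathcal M}}$.

Let $k$ be large and $1.1\cdot2^k\le\|x\|\le1.4\cdot2^k$. Then $x$ is within a bounded distance of $\mathcal M$, so $x_{\mathcal M}$ lies on a straight side. This side is parallel to a line through the origin which passes within a bounded distance of $x$. Hence $\|P(x)x\|\le C$. It follows that, for almost every $x\in R^4$,
$$\|P(x)z\|\le C(1+\|x-z\|)\qquad\text{whenever }1.2\cdot2^k\le\|z\|\le1.3\cdot2^k.\tag{5.3}$$
Indeed, if $x$ is outside the shell just considered, then $\|z\|\le13\|x-z\|$.

Let $h_J$ be the continuous radial function which equals one near the origin, decreases linearly by $1/J$ across each shell in (5.3) with $J\le k<2J$, and is constant elsewhere. It has compact support. Put $f_J=h_J^2*\varphi$. By the Cauchy-Schwarz inequality and (5.3),
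$$\int\frac{\|P\nabla f_J\|^2}{f_J}\,dx\le4\iint\|P(x)\nabla h_J(z)\|^2\varphi(x-z)\,dz\,dx\le C\sum_{k=J}^{2J-1}2^{4k}\Big(\frac1{J2^{2k}}\Big)^2=\frac CJ.$$

Suppose that $x+g$ is minimax and $g=Pg$. Then $E_\mu\|g\|^2\le4p$, so we may integrate (2.3) against $h_J^2(\mu)\,d\mu$. This gives $\int\|g\|^2f_J\le2\int g'P\nabla f_J$. By the Cauchy-Schwarz inequality again, $\int\|g\|^2f_J\le C/J$. Since $f_J\to1$ pointwise, Fatou's lemma gives $g=0$. This last step is the method of Blyth (1951).

For general $d$, use $\mathcal M\times R^{d-1}$ and place the same priors on $R^4\times\{0\}$. Q.E.D.

## 6. SOME DISCUSSION

Let $p^*(d)$ be the least integer such that the conclusion of Theorem 4.1 holds for all $p\ge p^*(d)$ and all $\mathcal M$ satisfying Assumption 2.1. For $d\ge1$, Theorems 4.1 and 5.2 give
$$d+4\le p^*(d)\le2d+13.$$
The factor two comes from Lemma 3.2. At distance $L$, averaging over the subspaces of dimension $d+2$ gains a factor $L^{p-d-2}$, while the contact set in each subspace is only guaranteed a weight $L^{-d-2}$. We do not know whether a codimension independent of $d$ is sufficient. The manifold in Theorem 5.2 fills the space on a large scale, so codimension three may yet suffice for cones and for algebraic models.

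Our estimators use the freedom to turn the residual, because the directions in Lemma 3.3 are taken from $W(x)$. It remains open which manifolds admit a dominating estimator on the segment from $x$ to $x_{\mathcal M}$.

Finally, we have not tried to make the constants in Theorem 4.2 realistic. For practical use one would like an explicit form of the small term $g_0$ in (4.2), at least for particular regression models, and an extension to unknown variance.
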